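\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{\|#1\|_{\mathrm{av}}}

\title{Near-Optimal Quantum Global Optimization of\\ Nonconvex Objectives with Lipschitz Descent Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-based Quantum Hamiltonian Descent was proposed as a way to find global minima of nonconvex objectives faster than classical first-order methods. Its convergence theorems, however, assume convexity and imply no quantum speedup. We prove a speedup for a related Hamiltonian on a class of nonconvex problems, and show that the speedup is nearly the best possible. The task is to minimize a Lipschitz function $f$ on $\R^d$ over a convex body, given stochastic gradients of norm at most $G$. We assume that some \emph{unknown} $\ell$-Lipschitz vector field $w$ of norm at most $R$, with $-w$ pointing into the body, satisfies $\ip{\nabla f}{w}\ge f-f^*$. This holds, for example, for convex functions under an unknown smooth change of variables. With $\kappa=GR/\epsilon$, our dynamics reaches expected error $\epsilon$ using $\tO(\ell\sqrt d\,\kappa)$ quantum queries, and a classical momentum method uses $O(\ell\kappa^2)$ samples. For large $\kappa$, $d\ge C\log\kappa$ and $1\le\ell\le\kappa$, we prove matching lower bounds: the quantum query complexity is $\widetilde\Theta(\ell\min\{\sqrt d\,\kappa,\kappa^2\})$ and the classical one is $\Theta(\ell\kappa^2)$. In this range the quantum speedup is quadratic in the accuracy, and there is none in the nonconvexity parameter $\ell$.
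\end{abstract}

\section{Introduction}

Much of machine learning reduces to the problem
\[
f^*=\min_{x\in\X}f(x),\qquad \X\subset\R^d,
\]
where $f$ is nonconvex and its gradient is available only through noisy samples. Quantum Hamiltonian Descent (QHD) \cite{qhd} approaches continuous optimization by quantizing the damped motion that underlies Nesterov's method. Motivated by high-resolution differential equations \cite{shi}, Leng and Shi \cite{ls} added gradient terms and obtained \emph{gradient-based QHD},
\begin{equation}\label{eq:ls}
\hat H(t)=\frac{1}{2t^3}\big\|\hat p+\alpha t^3\nabla f\big\|^2+\frac{\beta t^3}{2}\|\nabla f\|^2+(t^3+\gamma t^2)f,\qquad \hat p=-i\nabla .
\end{equation}
They proved continuous-time rates for convex $f$. In two-dimensional nonconvex experiments, they observed faster convergence to global minima than with Nesterov's method or stochastic gradient descent with momentum.

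These observations raise a question. Can a Hamiltonian that couples momentum to the gradient find global minima of nonconvex functions provably faster than every classical method, and if so, by how much? Some structure is necessary, since black-box global optimization is exponentially hard for quantum computers too. We answer the question for the structure that the Lyapunov argument of \cite{ls} suggests.

\subsection{Warm-up: two observations on gradient-based QHD}

The first observation concerns the objective. With the minimizer $x^*$ placed at the origin, the analysis of function values in \cite{ls} uses convexity through the inequality $\ip{\nabla f(x)}{x}\ge f(x)-f^*$. The vector field $x$ enters through a virial identity, and such an identity holds for any field $w$. Along $\ddot x=-\nabla f(x)$,
\begin{equation}\label{eq:virial}
\ip{\nabla f(x)}{w(x)}=\ip{\dot x}{w'(x)\dot x}-\frac{d}{dt}\ip{\dot x}{w(x)} .
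\end{equation}
If $w$ is bounded and Lipschitz, the time average of the left side is controlled by the kinetic energy. The dynamics never refers to $w$. It should therefore suffice that \emph{some} such field satisfies $\ip{\nabla f}{w}\ge f-f^*$. We call it a \emph{descent field}.

The second observation concerns the coupling $\frac\alpha2\{\hat p,\nabla f\}$ in \eqref{eq:ls}. Substituting $\Psi=e^{-i\alpha t^3f}\Phi$ into the Schr\"odinger equation sets $\alpha$ to zero and replaces $\gamma$ by $\gamma-3\alpha$. So coupling the gradient to the particle's own momentum only changes the schedule. The coupling still has a valuable property: it is linear in $\nabla f$, so noise in the gradient averages out coherently. We keep it, but attach it to auxiliary registers that store velocities. Their quantum uncertainty then acts as thermal noise, which a Hamiltonian flow tolerates.

\subsection{Overview of contributions}

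Let $f$ be Lipschitz on $\R^d$, let $\X$ be a convex body, and let the stochastic gradients have norm at most $G$. Consider inward-pointing fields of norm at most $R$ and Lipschitz constant $\ell\ge1$ (Definition~\ref{def:field}), and put $\kappa=GR/\epsilon$.
\begin{itemize}
\item We construct a gradient-based Hamiltonian with one velocity for each dyadic time scale. For every such $f$, it produces a random point that is nearly stationary against all these fields at once (Theorems~\ref{thm:conv} and~\ref{thm:stat}).
\item If $f$ has a descent field, we reach expected error $\epsilon$ with $\tO(\ell\sqrt d\,\kappa)$ quantum queries, or with $O(\ell\kappa^2)$ classical samples (Theorem~\ref{thm:global}).
\item For large $\kappa$, $d\ge C\log\kappa$ and $\ell\le\kappa$, we prove lower bounds of $\Omega(\ell\min\{\sqrt d\,\kappa,\kappa^2\})$ quantum queries and $\Omega(\ell\kappa^2)$ classical samples (Theorem~\ref{thm:lower}). In this range both complexities are determined in all parameters, the quantum one up to logarithms.
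\end{itemize}
A descent field excludes spurious local minima, so these results make no claim about tunneling. They concern queries, not gates.

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:dyn} defines the problem and the dynamics, and Section~\ref{sec:conv} proves convergence. Sections~\ref{sec:alg} and~\ref{sec:lower} give the upper and lower bounds on query complexity. Section~\ref{sec:concl} concludes. Proofs of the lemmas are in the appendices.

\section{Related work}\label{sec:related}

\paragraph{Quantum algorithms for stochastic optimization.}
For \emph{convex} objectives, Sidford and Zhang \cite{sz} used quantum mean estimation \cite{chj} to obtain $\tO(\min\{d^{5/8}\kappa^{3/2},d^{3/2}\kappa\})$ queries. They proved a lower bound of $\Omega(\min\{\sqrt d\,\kappa,\kappa^2\})$ and asked whether the gap can be narrowed. They assume a bounded second moment, whereas our quantum algorithm assumes bounded samples. For bounded samples, the case $\ell=1$ of our result closes this gap. Luo et al.\ \cite{luo} treat heavy-tailed noise. For nonconvex objectives, the guarantees in \cite{sz} concern stationary points. Chakrabarti et al.\ \cite{chak} bound the query complexity of QHD for convex functions given by function values.

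\paragraph{Global optimization beyond convexity.}
Our condition is invexity at the minimizer \cite{hanson}, with a kernel that is Lipschitz and unknown. It contains quasar-convexity \cite{hss}. For \emph{hidden convex} problems, which become convex after an unknown change of variables, Fatkhullin, He and Hu \cite{fhh} proved a classical sample complexity of $\tO(\epsilon^{-3})$. They need weak convexity and a Lipschitz inverse map. When the map has a Lipschitz and invertible Jacobian, our bounds are $O(\epsilon^{-2})$ classically and $\tO(\sqrt d/\epsilon)$ quantumly. Rates of the convex order have been reported under additional geometric assumptions on the map \cite{barakat}, and for maps that are locally close to affine \cite{tyurin}. We need neither restriction.

\paragraph{Borrowed techniques.}
Identity \eqref{eq:virial} is classical, and general vector fields are used in this way in Mourre theory \cite{mourre}. Resampling velocities comes from Hamiltonian Monte Carlo \cite{duane}. Dyadic partial sums come from differential privacy under continual observation \cite{dwork}. Reading a vector from a displaced register follows \cite{jordan,chj}, and we use the fractional-query simulation of Berry et al.\ \cite{berry}. Our classical method samples at a random point of each step, as in Cutkosky, Mehta and Orabona \cite{cmo}. The lower bound combines a hidden path in the spirit of \cite{hpv}, a hybrid argument as in \cite{gkns}, and a dimension count as in \cite{fggs}.

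\section{Gradient-based Hamiltonian dynamics}\label{sec:dyn}

\subsection{Objectives and oracles}\label{sec:setting}

Throughout, $\X\subset\R^d$ is a known compact convex set that contains the ball of radius $r$ about the origin and lies in the ball of radius $D$. The projection onto $\X$ is $\Pi$. The function $f\colon\R^d\to\R$ is $G$-Lipschitz.

A query at $x\in\R^d$ returns a sample $g\sim p_x$ with $\|g\|\le G$, and $\E g=\nabla f(x)$ for almost every $x$. The quantum oracle, as in \cite{sz}, is a unitary controlled by $x$ that acts as
\[
|x\rangle|0\rangle\mapsto|x\rangle\sum_g\sqrt{p_x(g)}\,|g\rangle|\mathrm{junk}(x,g)\rangle .
\]
Its inverse and controlled versions are available. Registers hold real numbers exactly, and we count the worst-case number of oracle calls.

\begin{definition}\label{def:field}
Let $\W(R,\ell)$ be the set of $\ell$-Lipschitz fields $w\colon\X\to\R^d$ such that $\|w\|\le R$ and $\ip{\nu}{w(x)}\ge0$ for every outward normal $\nu$ at every boundary point $x$. Such a field is a \emph{descent field} for $f$ if
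\[
\ip{\nabla f(x)}{w(x)}\ge f(x)-f^*\qquad\text{for almost every }x\in\X .
\]
\end{definition}

The algorithms know $G$, $R$ and $\ell$, but not $w$. We always take $\ell\ge1$.

\begin{remark}\label{rem:examples}
For convex $f$, take $w=x-x^*$, so that $\ell=1$. For $\gamma$-quasar-convex $f$, take $w=(x-x^*)/\gamma$.

More generally, suppose $f=H\circ c$ on $\X$, where $H$ is convex and $c$ maps $\X$ injectively onto a convex set of diameter $D_c$ in $\R^d$. Suppose that, near $\X$, the Jacobian $c'$ is $L_c$-Lipschitz with singular values at least $\mu_c>0$. Put
\[
w(x)=c'(x)^{-1}\big(c(x)-c(x^*)\big).
\]
The curve $s\mapsto c^{-1}((1-s)c(x)+sc(x^*))$ stays in $\X$ and has initial velocity $-w(x)$. Along it, $f\le(1-s)f(x)+sf^*$. Hence $w$ is a descent field. Differentiating $w$ shows that we may take $R=D_c/\mu_c$ and $\ell=1+L_cD_c/\mu_c^2$.
\end{remark}

\subsection{A classical flow with one velocity per time scale}\label{sec:flow}

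Until the end of Section~\ref{sec:conv}, we rescale so that $G=R=1$ and assume that $\nabla f$ is $L$-Lipschitz. Lemma~\ref{lem:smooth} will remove the latter assumption. We are given a possibly random point $x_{\rm in}\in\X$ with $\E f(x_{\rm in})-f^*\le\Delta$, and a target $0<\epsilon\le\min\{1,\Delta\}$.

Let $P=2+d+\ell+L+D+1/r+1/\epsilon+\Delta$ and $J=\lceil C_0\log P\rceil$, where $C_0$ is a large absolute constant. Set
\begin{equation}\label{eq:par}
\begin{gathered}
E=\frac{\epsilon}{128\,\ell J^3},\qquad T=\frac Ed,\qquad \tau=\frac{12\sqrt E}{\epsilon},\qquad B=\Big\lceil\frac{8\Delta}{E}\Big\rceil+J,\\
M=\frac{16(D+1)}{r\epsilon},\qquad \rho=\frac{\epsilon}{M\sqrt d},\qquad h=2^{-J}\tau,\qquad N=2^JB .
\end{gathered}
\end{equation}
Here $T$ is a temperature, $h$ is the step size and $N$ is the number of steps. We call a quantity \emph{moderate} if it is at most $(PJ)^k$ for an absolute constant $k$. The parameters other than $h$ and $N$ are moderate, and so are their inverses. We take $C_0$ so large that $2^{J/2}$ exceeds each of the finitely many moderate quantities appearing below.

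The constraint is enforced by the potential $F=f+M\operatorname{dist}(\cdot,\X)$. We write $\nabla F=\nabla f+M\nu$, where $\nu(x)=(x-\Pi x)/\|x-\Pi x\|$ outside $\X$ and $\nu=0$ on $\X$. Then $F\ge f^*$ and $\|\nabla F\|\le2M$.

For each level $j=0,\dots,J$, divide $\{0,\dots,N-1\}$ into consecutive \emph{blocks} of length $2^j$. Let $I_j(n)$ be the level-$j$ block containing $n$. Every block $I$ receives an independent vector $\zeta_I\sim\mathcal N(0,T\,\mathrm{Id})$. The particle starts at $x_0\sim\mathcal N(x_{\rm in},\rho^2\mathrm{Id})$ and evolves by
\begin{equation}\label{eq:flow}
v_{j,n}=\zeta_{I_j(n)}-\!\!\sum_{k\in I_j(n),\,k<n}\!\!a_k,\qquad
V_n=\sum_{j=0}^Jv_{j,n},\qquad x_{n+1}=x_n+hV_n,\qquad a_n=h\nabla F(x_{n+1}).
\end{equation}
This is the symplectic-Euler-type discretization of $\dot x=\sum_jv_j$, $\dot v_j=-\nabla F$, with $v_j$ resampled every $2^j$ steps. It conserves the energy $F(x)+\frac12\sum_j\|v_j\|^2$ approximately between resamplings. The slowest velocity provides momentum. The faster ones respond to the recent gradient, much like the gradient correction in a high-resolution differential equation.

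\subsection{Quantization}

The trajectory depends on the gradients only through noisy block sums. Put $A_I=\sum_{k\in I}a_k$. A block of level $i<J$ is the left or the right half of its parent. If $I$ is a right half, let $I^-$ be the corresponding left half. Define
\[
Y_I=\begin{cases}\zeta_I-(J-i)A_{I^-}&\text{if $I$ is a right half of level $i<J$},\\ \zeta_I&\text{otherwise.}\end{cases}
\]
The set $\{k\in I_j(n):k<n\}$ is the disjoint union of the blocks $I_i(n)^-$ over those $i<j$ for which $I_i(n)$ is a right half. Summing \eqref{eq:flow} over $j$ therefore gives the exact identity
\begin{equation}\label{eq:tree}
V_n=\sum_{i=0}^JY_{I_i(n)} .
\end{equation}
So the noise that resamples a velocity can also serve as the error in measuring the preceding block sum.

Give each block a register $L^2(\R^d)$, with position $\hat y_I$ and momentum $\hat p_I$, in the state
\[
\phi(y)=(2\pi T)^{-d/4}e^{-\|y\|^2/4T}.
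\]
Let $\hat x_{k+1}=x_0+h\sum_{n\le k}\sum_i\hat y_{I_i(n)}$. At step $k$, evolve for time $h$ under
\begin{equation}\label{eq:ham}
\hat H_k=-\sum_{i<J}\ \sum_{\substack{I\text{ a right half of level }i\\ k\in I^-}}\frac{J-i}{2}\,\big\{\hat p_I,\nabla F(\hat x_{k+1})\big\}.
\end{equation}
Each term has the form of the gradient coupling in \eqref{eq:ls}.

The operator $\hat x_{k+1}$ involves only blocks that have begun by step $k$, while the momenta in $\hat H_k$ belong to blocks that have not. So these operators commute, and $e^{-ih\hat H_k}$ translates each coupled $y_I$ by $-(J-i)h\nabla F(x_{k+1})$. By \eqref{eq:tree} and induction on $k$, measuring all positions at the end yields exactly the joint law of $(Y_I)$, and hence of the trajectory \eqref{eq:flow}.

\section{Convergence analysis}\label{sec:conv}

\begin{theorem}\label{thm:conv}
In the setting of Section~\ref{sec:flow}, let $n$ be uniform in $\{0,\dots,N-1\}$ and put $X=\Pi x_{n+1}$. Then $\E\ip{\nabla f(X)}{w(X)}\le3\epsilon/4$ for every $w\in\W(1,\ell)$.
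\end{theorem}

The proof has two parts. The first is that the velocities stay near their thermal size. Energy conservation alone does not give this, because an excess in one velocity could be offset by deficits in the many others. Conservation of phase-space volume limits such deficits.

For a random sequence $Z_n$, write $\av{Z}^2=\frac1N\sum_{n<N}\E\|Z_n\|^2$. Let $\zeta'_I=\zeta_I-A_I$ be the velocity at the end of block $I$.

\begin{lemma}\label{lem:thermal}
At each level, the average of $\E\|\zeta'_I\|^2$ over the blocks is at most $4E$. Moreover, $\av{v_J}\le4J\sqrt E$ and $\av V\le8J^2\sqrt E$.
\end{lemma}

The second part is a discrete form of \eqref{eq:virial}.

\begin{lemma}\label{lem:virial}
If $u\colon\R^d\to\R^d$ is $\ell_u$-Lipschitz and $\|u\|\le R_u$, then
\[
\frac1N\sum_{n<N}\E\ip{\nabla F(x_{n+1})}{u(x_{n+1})}\le\frac{3R_u\sqrt E}{\tau}+32\,\ell_uJ^3E=\frac\epsilon4\Big(R_u+\frac{\ell_u}{\ell}\Big).
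\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:conv}.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Write $x=x_{n+1}$ and $p_{\rm out}=\Pr(x\notin\X)$. Outside $\X$, the vector $\nu(x)$ is an outward unit normal at $\Pi x$, so $\ip{\nu(x)}{\Pi x}\ge r$. Lemma~\ref{lem:virial} with $u=\Pi$ gives
\[
Mr\,p_{\rm out}-D\le\tfrac\epsilon4(D+1),
\]
and therefore $p_{\rm out}\le\epsilon/8$.

Now take $u=w\circ\Pi$. Since $\ip{\nu(x)}{w(\Pi x)}\ge0$, the lemma gives $\E\ip{\nabla f(x)}{w(\Pi x)}\le\epsilon/2$. Replacing $\nabla f(x)$ by $\nabla f(\Pi x)$ costs at most $2p_{\rm out}\le\epsilon/4$.
\end{proof}

\section{Quantum algorithm and complexity analysis}\label{sec:alg}

We return to general $G$ and $R$ and to objectives that are only Lipschitz. The notation $\tO$ hides powers of the logarithm of $2+d+\ell+\kappa+D/R+R/r+\Delta/\epsilon$.

\subsection{Case 1: stationarity for every Lipschitz objective}

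\begin{theorem}\label{thm:stat}
In the setting of Section~\ref{sec:setting}, suppose we are given $x_{\rm in}\in\X$ with $\E f(x_{\rm in})-f^*\le\Delta$. Let $0<\epsilon\le\min\{\Delta,GR\}$. One can output a random point $X\in\X$, whose law has a density, such that
\[
\sup_{w\in\W(R,\ell)}\E\ip{\nabla f(X)}{w(X)}\le\epsilon,
\]
using either $\tO(\ell\sqrt d\,\kappa\,\Delta/\epsilon)$ quantum queries or $O(\ell\kappa^2\Delta/\epsilon)$ classical samples.
\end{theorem}

The quantum algorithm is as follows.
\begin{enumerate}
\item Smooth $f$ at a very small scale (Lemma~\ref{lem:smooth}), and choose the parameters \eqref{eq:par}.
\item Sample $x_0$ and prepare every register in the state $\phi$.
\item Simulate $e^{-ih\hat H_{N-1}}\cdots e^{-ih\hat H_0}$ and measure all positions.
\item Compute the point $X$ of Theorem~\ref{thm:conv} and apply the random perturbation used in step~1.
\end{enumerate}
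Although $N$ is large, the query cost depends only on the total strength of the couplings, measured against the width $\sqrt T$ of the registers.

\begin{lemma}\label{lem:smooth}
It suffices to prove Theorem~\ref{thm:stat}, without the density requirement, for functions whose gradient is $L$-Lipschitz with $L=O\big(dG(1+\ell GD/\epsilon)/r\big)$.
\end{lemma}

\begin{lemma}\label{lem:sim}
In the setting of Section~\ref{sec:flow}, the final state of step~3 can be prepared with error at most $\epsilon/8$ in norm using $O(J^{13/2}\ell\sqrt d\,\Delta/\epsilon^2)$ quantum queries.
\end{lemma}

\begin{lemma}\label{lem:classical}
If $f$ is continuously differentiable, a projected momentum method achieves the bound in Theorem~\ref{thm:stat} with $O(\ell\kappa^2\Delta/\epsilon)$ samples.
\end{lemma}

These lemmas are proved in Appendix~\ref{app:alg}. When $G=R=1$, the simulation error changes the expectation in Theorem~\ref{thm:conv} by at most $\epsilon/4$. Theorem~\ref{thm:stat} follows.

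\subsection{Case 2: convergence to the global minimum}

\begin{theorem}\label{thm:global}
In the setting of Section~\ref{sec:setting}, suppose that $f$ has a descent field in $\W(R,\ell)$, and let $0<\epsilon\le GR$. One can output $X\in\X$ with $\E f(X)-f^*\le\epsilon$ using either $\tO(\ell\sqrt d\,\kappa)$ quantum queries or $O(\ell\kappa^2)$ classical samples.
\end{theorem}

\begin{proof}
The descent inequality and continuity give $f-f^*\le GR$ on $\X$. Start anywhere. In round $m=0,1,\dots$, apply Theorem~\ref{thm:stat} to the previous output, with $\Delta_m=2^{-m}GR$ and target $\Delta_m/2$. Since the new output has a density,
\[
\E f(X)-f^*\le\E\ip{\nabla f(X)}{w(X)}\le\Delta_{m+1}.
\]
Stop when $\Delta_{m+1}\le\epsilon$. Round $m$ costs $\tO(\ell\sqrt d\,2^m)$ quantum queries or $O(\ell\,4^m)$ samples, and these costs sum geometrically.
\end{proof}

\section{Lower bounds}\label{sec:lower}

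\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $\kappa=GR/\epsilon\ge C$, $d\ge C\log\kappa$ and $1\le\ell\le\kappa$. Then there is a convex body $\X\subset\R^d$, with $D/r=O(\ell)$, on which any algorithm that achieves the guarantee of Theorem~\ref{thm:global} for all admissible objectives and oracles needs
\[
\Omega\big(\ell\min\{\sqrt d\,\kappa,\ \kappa^2\}\big)\text{ queries if it is quantum},\qquad \Omega(\ell\kappa^2)\text{ queries if it is classical}.
\]
\end{theorem}

The hard objective makes the algorithm learn about $\ell$ hidden vectors, one after another, each from a weak signal. The difficulty is to arrange this without creating any spurious stationary point.

\subsection{Learning one key}

A \emph{key} is a vector $v=s/\sqrt n$ with $s$ uniform in $\{\pm1\}^n$. Fix $\Gamma\ge\sqrt n$ and put $\eta=\sqrt n/\Gamma$. A \emph{coin} for $v$ is a pair $(i,b)$, where $i$ is uniform in $\{1,\dots,n\}$ and $b=\pm1$ has probability $(1+\eta bs_i)/2$. Thus $\E[\Gamma be_i]=v$.

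A \emph{quantum coin} is a unitary that prepares the corresponding superposition. It first prepares the uniform superposition of all $(i,b)$. It then rotates the qubit $b$ by the angle $s_i\vartheta$, where $\vartheta\in[0,\pi/4]$ and $\sin2\vartheta=\eta$.

\begin{lemma}\label{lem:key}
There is an absolute constant $c_1>0$ such that the following holds for $n\ge1/c_1$. Suppose an algorithm outputs $z$ with $\|z\|\le1$. Suppose it uses at most $c_1\sqrt n\,\Gamma$ quantum coins, with inverses and controls allowed, or at most $c_1\Gamma^2$ classical coins. Then $\Pr(\ip vz>1/5)\le e^{-c_1n}$.
\end{lemma}

\subsection{A chain of keys}

Let $K\ge2$ be even and let $v_1,\dots,v_K$ be independent keys. A point $x=(t,z)$ consists of a clock $t\in[0,K]$ and four vectors $z_0,\dots,z_3$ in the unit ball of $\R^n$. Define the overlaps
\[
y_0=1,\qquad y_k=\ip{v_k}{z_{k\bmod4}}\quad(1\le k\le K).
\]
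Let $\varphi(y)=(y-1/5)_+$. Let $\chi$ equal $0$ for $y\le2/5$, equal $1$ for $y\ge3/5$, and be linear in between. With the hat functions $\Lambda_k(t)=(1-|t-k|)_+$, set
\begin{equation}\label{eq:hard}
\begin{gathered}
f=\sum_{k=0}^K\Lambda_k(t)f_k,\qquad f_k=6k-12k\,\chi(y_k)-\lambda_k,\\
\lambda_k=\varphi(y_k)(2+y_{k+1})+\varphi(y_{k+1})(2+y_k)\quad(k<K),\qquad\lambda_K=3\varphi(y_K).
\end{gathered}
\end{equation}
Outside the domain, extend $f$ by composing with the projection. Note that $0\le\lambda_k\le5$ and $f^*=-6K-12/5$.

The term with $\chi$ digs a deep well once key $k$ has been found. The first term of $\lambda_k$ then reveals the next key, weakly. The second term of $\lambda_k$ removes the saddle that would otherwise lie behind each well.

\begin{lemma}\label{lem:field}
For every choice of keys, the function \eqref{eq:hard} has a descent field in $\W(750K,900K)$.
\end{lemma}

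\begin{lemma}\label{lem:chain}
There are an absolute constant $C_1\ge1$ and an oracle for \eqref{eq:hard} with samples bounded by $C_1(K+\Gamma)$, for which the following holds. Suppose $K\le\Gamma$, $\Gamma\ge2$ and $C_1\log\Gamma\le n\le\Gamma^2$. Let $q=\lfloor c_1\sqrt n\,\Gamma\rfloor$ for quantum algorithms and $q=\lfloor c_1\Gamma^2\rfloor$ for classical ones. Every algorithm that makes at most $Kq/2$ queries has expected error greater than $K$ for some choice of keys.
\end{lemma}

Lemmas~\ref{lem:key}--\ref{lem:chain} are proved in Appendix~\ref{app:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescaling $x$ and $f$ preserves $\ell$ and $\kappa$. So it suffices to find an instance whose values of these two parameters are no larger than the given ones. Put
\[
\Gamma=\frac{\kappa}{1500C_1},\qquad K=2\Big\lfloor\frac{\ell}{3000C_1}\Big\rfloor,\qquad n=\Big\lfloor\min\Big\{\frac{d-1}4,\Gamma^2\Big\}\Big\rfloor .
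\]
Unused coordinates range over a unit ball and do not affect $f$, and we translate the domain so that it is centered at the origin.

Suppose $K\ge2$. Then $K\le\Gamma$ and $900K\le\ell$. With target error $K$, the instance has accuracy parameter $750C_1(K+\Gamma)\le\kappa$. For large $C$, Lemma~\ref{lem:chain} applies and gives the stated bounds.

Suppose $K=0$, so that $\ell=O(1)$. Use $f(z)=-\ip vz$ on the unit ball, with samples $-\Gamma be_i$, descent field $z-v\in\W(2,1)$ and target error $1/2$. The accuracy parameter is $4\Gamma\le\kappa$, and Lemma~\ref{lem:key} gives the bounds.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

For Lipschitz objectives with a Lipschitz descent field and bounded stochastic gradients, a Hamiltonian built from the gradient coupling of \cite{ls} finds a near-optimal point with $\tO(\ell\sqrt d\,\kappa)$ queries. In the range of Theorem~\ref{thm:lower}, it beats every classical algorithm when $d$ is below $\kappa^2$ by more than logarithmic factors. When $d\ge\kappa^2$, no quantum algorithm gains more than a constant factor.

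Several questions remain. Our lower bound concerns the whole class with descent fields, and the dependence on $\ell$ could be milder for the changes of variables in Remark~\ref{rem:examples}. We have not optimized the number of registers or gates. It is also open whether a comparable characterization holds for landscapes with spurious local minima.

\appendix

\section{Technical details of convergence analysis}\label{app:conv}

\subsection{Proof of Lemma~\ref{lem:thermal}}

Put $\theta_I=\E\|\zeta'_I\|^2/E$, and recall that $\E\|\zeta_I\|^2=dT=E$. We first record a crude bound. Since $\|a_k\|\le2Mh$, we have $(\E\|v_{j,n}\|^2)^{1/2}\le\sqrt E+2M\tau$. As $Nh=B\tau$, it follows that $\E\|V_n\|^2$ and $\E\|x_N\|^2$ are moderate.

\paragraph{Energy.}
The function $f$ is $L$-smooth, and $\nu$ is a subgradient of the convex function $\operatorname{dist}(\cdot,\X)$. Hence
\[
F(x_{n+1})-F(x_n)\le\ip{a_n}{V_n}+\tfrac12Lh^2\|V_n\|^2 .
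\]
Subtracting $a_n$ from all $J+1$ velocities changes the kinetic energy by
\[
\tfrac12\sum_j\big(\|v_{j,n}-a_n\|^2-\|v_{j,n}\|^2\big)=-\ip{a_n}{V_n}+\tfrac12(J+1)\|a_n\|^2 .
\]
Add these two relations and sum over $n$. The kinetic terms telescope within each block, so
\[
\E F(x_N)-\E F(x_0)+\frac E2\sum_I(\theta_I-1)\le\frac{h^2}2\sum_{n<N}\big(L\,\E\|V_n\|^2+4(J+1)M^2\big).
\]
The right side is $2^{-J}$ times a moderate quantity, so it is at most $\epsilon$. Also $F(x_N)\ge f^*$ and
\[
\E F(x_0)\le\E f(x_{\rm in})+2M\rho\sqrt d\le f^*+\Delta+2\epsilon .
\]
Since $\epsilon\le\Delta$, we obtain
\begin{equation}\label{eq:energy}
\sum_I(\theta_I-1)\le8\Delta/E .
\end{equation}

\paragraph{Volume.}
Regard the particle and the velocities of all blocks as one vector. A position update shifts $x$ by a function of the velocities. A velocity update shifts the active velocities by a function of $x$. Both are bijections that preserve Lebesgue measure, and so is their composition
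\[
(x_0,(\zeta_I)_I)\mapsto(x_N,(\zeta'_I)_I).
\]
This map preserves the differential entropy $\mathsf h$. The inputs are independent and entropy is subadditive, so
\[
\mathsf h(x_0)+\sum_I\mathsf h(\zeta_I)\le\mathsf h(x_N)+\sum_I\mathsf h(\zeta'_I).
\]
We have $\mathsf h(x_0)\ge\frac d2\log(2\pi e\rho^2)$ and $\mathsf h(\zeta_I)=\frac d2\log(2\pi eT)$. Any random vector $Z$ satisfies $\mathsf h(Z)\le\frac d2\log(2\pi e\,\E\|Z\|^2/d)$. Therefore
\begin{equation}\label{eq:entropy}
\sum_I\log\theta_I\ge-\log\frac{\E\|x_N\|^2}{d\rho^2}\ge-J .
\end{equation}

\paragraph{Conclusion.}
Subtracting \eqref{eq:entropy} from \eqref{eq:energy} gives
\[
\sum_I(\theta_I-1-\log\theta_I)\le B .
\]
Every term is nonnegative, and $\theta\le2(\theta-1-\log\theta)+2$ for all $\theta>0$. Each level has at least $B$ blocks. So the average of $\theta_I$ over any level is at most $4$, which is the first claim.

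Since $A_I=\zeta_I-\zeta'_I$, the sequence $n\mapsto A_{I_i(n)}$ has $\av{\cdot}\le3\sqrt E$. The same bound holds for the sequence that equals $A_{I_i(n)^-}$ when $I_i(n)$ is a right half and is zero otherwise. By the decomposition preceding \eqref{eq:tree}, $v_{j,n}$ is $\zeta_{I_j(n)}$ minus $j$ such sequences. Hence
\[
\av{v_j}\le(1+3j)\sqrt E\le4J\sqrt E .
\]
Summing over the $J+1\le2J$ levels bounds $\av V$. \qed

\subsection{Proof of Lemma~\ref{lem:virial}}

Let $I=\{n_0,\dots,n_1\}$ be a block of level $J$. Within it, $a_n$ is the decrement of $v_J$ at step $n$. Summation by parts gives
\[
\sum_{n\in I}\ip{a_n}{u(x_{n+1})}=\ip{\zeta_I}{u(x_{n_0})}-\ip{\zeta'_I}{u(x_{n_1+1})}+\sum_{n\in I}\ip{v_{J,n}}{u(x_{n+1})-u(x_n)} .
\]
The right side is at most
\[
R_u\big(\|\zeta_I\|+\|\zeta'_I\|\big)+\ell_uh\sum_{n\in I}\|v_{J,n}\|\,\|V_n\| .
\]
Take expectations, sum over the $B$ blocks, and divide by $Nh=B\tau$. By Cauchy--Schwarz and Lemma~\ref{lem:thermal}, the result is at most $3R_u\sqrt E/\tau+\ell_u\av{v_J}\av V$, and $\av{v_J}\av V\le32J^3E$. \qed

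\section{Technical details of complexity analysis}\label{app:alg}

\subsection{Proof of Lemma~\ref{lem:smooth}}

Let $\delta=\min\{1/2,\epsilon/(8\ell GD)\}$ and let $\xi$ be uniform in the unit ball. Put
\[
S(x)=(1-\delta)x+\delta r\xi,\qquad\tilde f(x)=\E f(S(x)).
\]
Then $\nabla\tilde f(x)=(1-\delta)\E\nabla f(S(x))$. One query to the oracle for $f$ implements an oracle for $\tilde f$ with the same bound $G$; in the quantum case, $\xi$ becomes part of the junk. Writing $\nabla\tilde f$ as an integral of $f$ over a sphere shows that it is $dG/(\delta r)$-Lipschitz.

For $x\in\X$, we have $S(x)\in\X$ and $\|S(x)-x\|\le2\delta D$. Thus $|\tilde f-f|\le\epsilon/4$ on $\X$, and the initial gap for $\tilde f$ is at most $2\Delta$. Solve the problem for $\tilde f$ with target $\epsilon/4$, obtaining $X'$, and output $X=S(X')$ with a fresh $\xi$. This point has a density. For $w\in\W(R,\ell)$,
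\[
\E\ip{\nabla f(X)}{w(X)}\le\frac{\E\ip{\nabla\tilde f(X')}{w(X')}}{1-\delta}+2\delta DG\ell\le\frac\epsilon2+\frac\epsilon4 . \qed
\]

\subsection{Proof of Lemma~\ref{lem:sim}}

We use the following result of Berry et al.\ \cite[Theorem~1.3]{berry}. Their proof uses only that the query operator has eigenvalues $\pm1$; see their Lemma~3.3.

\begin{quote}
Let $Q$ be a Hermitian unitary. Consider a finite product of $Q$-independent unitaries and gates $e^{i\alpha_mQ}$, where $\alpha_m\ge0$ and $\sum_m\alpha_m\le\Theta$ for some $\Theta\ge1$. For $0<\delta\le1/2$, this product can be implemented with error $\delta$ using $O(\Theta\log(\Theta/\delta))$ controlled applications of $Q$.
\end{quote}

The penalty part of \eqref{eq:ham} commutes with the rest and needs no queries. What remains is a product of gates
\[
\exp\big(ic\,\hat p_I\cdot\nabla f(\hat x_{k+1})\big),\qquad c=(J-i)h .
\]
At each level $i<J$, there are $N/2$ such gates. Their total strength relative to $\sqrt T$ is
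\begin{equation}\label{eq:weight}
W=\frac1{\sqrt T}\sum c\le\frac{J^2B\tau}{2\sqrt T}=\frac{6J^2B\sqrt d}{\epsilon}=O\Big(\frac{J^5\ell\sqrt d\,\Delta}{\epsilon^2}\Big).
\end{equation}

\paragraph{Clipping.}
Let $\lambda=\sqrt{J/T}$, and let $\operatorname{clip}$ be the projection onto $[-\lambda,\lambda]$. In each gate, replace $p\cdot\nabla f(x)$ by
\[
m(x,p)=\E_{g\sim p_x}\operatorname{clip}(p\cdot g).
\]
Consider the ideal state just before a gate on register $I$. Conditioned on the positions of the blocks that have begun, $x$ is fixed and register $I$ is in a translate of $\phi$. Its momentum $p$ therefore has law $\mathcal N(0,\mathrm{Id}/(4T))$.

For $\|g\|\le1$, the clipping error is at most $|Z|\mathbf 1\{|Z|>2\sqrt J\}/(2\sqrt T)$, where $Z$ is a standard normal variable. Moreover,
\[
\E\big[Z^2\mathbf 1\{|Z|>2\sqrt J\}\big]\le e^{-J}\,\E\big[Z^2e^{Z^2/4}\big]\le4e^{-J}.
\]
By Minkowski's inequality, $p\cdot\nabla f(x)-m(x,p)$ has $L^2$ norm at most $e^{-J/2}/\sqrt T$. Replacing all the gates thus changes the final state by at most $We^{-J/2}$. This is at most $\epsilon/24$, because $W/\epsilon$ is moderate.

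\paragraph{Reduction to fractional queries.}
Let $U$ be the following circuit, controlled by registers holding $x$ and $p$. It calls the oracle at $x$, and then rotates a fresh qubit so that its Pauli operator $\mathsf Z$ has expectation $\operatorname{clip}(p\cdot g)/\lambda$. Then $Q=U^\dagger\mathsf ZU$ is a Hermitian unitary that costs two queries. On the ancillas,
\[
\langle0|Q|0\rangle=m(x,p)/\lambda .
\]
Let $\mathsf S=2|0\rangle\langle0|-1$ on the ancillas. The operator $(Q+\mathsf SQ\mathsf S)/2$ preserves the subspace in which the ancillas are zero, and acts there as $m/\lambda$. By the Lie product formula,
\[
e^{ic\lambda(Q+\mathsf SQ\mathsf S)/2}=\lim_{s\to\infty}\big(e^{ic\lambda Q/2s}\,\mathsf S\,e^{ic\lambda Q/2s}\,\mathsf S\big)^s
\]
in operator norm, and each approximant has total weight $c\lambda$. Choose $s$ so that these approximations contribute a total error of at most $\epsilon/24$.

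Computing and uncomputing $x$, taking Fourier transforms and swapping registers need no queries. So the whole evolution has the form in the quoted result, with $\Theta=\sqrt J\,W$. Apply that result with $\delta=\epsilon/24$. Since $\log(\Theta/\delta)=O(J)$, the bound \eqref{eq:weight} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:classical}}

Set
\[
b=\frac{24\ell\Delta}\epsilon,\qquad N=\lceil32b\kappa^2\rceil,\qquad\mu=\frac bN,\qquad a=\frac{2\Delta}{NG^2}.
\]
Start from $x_0=x_{\rm in}$ and $u_0=0$, and iterate
\[
x_{n+1}=\Pi(x_n+u_n),\qquad s_n=x_{n+1}-x_n,\qquad u_{n+1}=(1-\mu)s_n-ag_n .
\]
Here $g_n$ is a sample at a uniformly random point $y_n$ of the segment $[x_n,x_{n+1}]$. The output is $y_n$ for a uniform $n<N$. The vector $u_n-s_n$ is zero or an outward normal at $x_{n+1}$, and $\|s_n\|\le\|u_n\|$.

\paragraph{Energy.}
The choice of $y_n$ gives $\E\ip{g_n}{s_n}=\E[f(x_{n+1})-f(x_n)]$. Hence
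\[
\E\|u_{n+1}\|^2\le(1-\mu)\E\|u_n\|^2-2a(1-\mu)\E[f(x_{n+1})-f(x_n)]+a^2G^2 .
\]
Summing over $n<N$ yields
\[
\E\|u_N\|^2+\mu\sum_{n<N}\E\|u_n\|^2\le2a\Delta+Na^2G^2=4a\Delta .
\]
In particular, $\E\|u_N\|^2\le4a\Delta$ and $\mathcal U:=\sum_{n\le N}\E\|u_n\|^2\le4a\Delta/\mu$.

\paragraph{Virial identity.}
Let $w\in\W(R,\ell)$ and $\omega_n=\ip{s_n}{w(x_{n+1})}$. The boundary condition gives $\ip{u_{n+1}}{w(x_{n+2})}\ge\omega_{n+1}$. Pairing $ag_n=(1-\mu)s_n-u_{n+1}$ with $w(y_n)$, we get
\[
a\ip{g_n}{w(y_n)}\le\omega_n-\omega_{n+1}+\mu R\|s_n\|+\ell\|s_n\|^2+\ell\|u_{n+1}\|\big(\|s_n\|+\|s_{n+1}\|\big).
\]
Take expectations and sum, using $\omega_0=0$, $|\omega_N|\le R\|u_N\|$ and $b\ge1$:
\[
\frac1N\sum_{n<N}\E\ip{\nabla f(y_n)}{w(y_n)}\le\frac{R\sqrt{4a\Delta}+\mu R\sqrt{N\mathcal U}+3\ell\,\mathcal U}{aN}\le4GR\sqrt{\frac b{2N}}+\frac{12\ell\Delta}b\le\epsilon . \qed
\]

\section{Technical details of the lower bounds}\label{app:lower}

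\subsection{Proof of Lemma~\ref{lem:key}}

For a fixed $z$ in the unit ball, Hoeffding's inequality gives
\[
\Pr_s(\ip vz>1/5)\le p_0:=e^{-n/50}.
\]

\paragraph{Classical coins.}
Suppose there are $q\le c_1n/\eta^2$ coins. For every $s$, their likelihood ratio with respect to fair coins has second moment $(1+\eta^2)^q\le e^{c_1n}$. With fair coins, the output is independent of $s$. By Cauchy--Schwarz, the success probability is at most $(p_0e^{c_1n})^{1/2}$.

\paragraph{Quantum coins.}
Each use of a quantum coin, possibly inverted or controlled, has the form $A+A'(s)$. Here $A$ does not depend on $s$ and has norm at most $1$, while $A'(s)$ is linear in $s$ and has norm at most $\sin\vartheta\le\eta$.

Suppose there are $q\le c_1n/\eta$ uses, and defer all measurements. Expand the final state and let $\psi_s$ collect the terms with at most $m=\lfloor n/1000\rfloor$ factors $A'$. For small $c_1$, the remainder has norm at most
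\[
\sum_{j>m}\frac{(q\eta)^j}{j!}\le2^{-(m+1)}e^{2q\eta}\le e^{-n/2000}.
\]
In particular $\|\psi_s\|\le2$.

Write $\psi_s=\sum_{|S|\le m}\psi_S\prod_{i\in S}s_i$. The number of sets $S$ in this sum is $N_m\le e^{n/100}$. Let $P_s$ project onto the successful outputs, so that $\E_sP_s\preceq p_0\mathrm{Id}$. Cauchy--Schwarz and Parseval's identity give
\[
\E_s\|P_s\psi_s\|^2\le N_m\sum_S\E_s\|P_s\psi_S\|^2\le N_mp_0\,\E_s\|\psi_s\|^2\le4e^{-n/100}.
\]
The success probability is therefore at most $(2e^{-n/200}+e^{-n/2000})^2$. In both cases, $c_1=10^{-5}$ suffices. \qed

\subsection{Proof of Lemma~\ref{lem:field}}

We construct a field $u$ along which $f$ decreases, and take $w=-150K\,u$.

\paragraph{The field.}
Set $v_j=0$ for $j\notin\{1,\dots,K\}$. For $e\in\{0,1,2,3\}$, let $c_e(t)=v_j$ when $t\in[j-2,j+1]$ and $j\equiv e\pmod4$, and interpolate linearly on the gaps. The component of $u$ along $z_e$ is $c_e(t)-z_e$.

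Let $\sigma(y)$ be the piecewise linear function that equals $-1$ for $y\le1/5$, equals $0$ on $[2/5,3/5]$, and equals $1$ for $y\ge4/5$. Put $\sigma_k=\sigma(y_k)$ for $k\le K$, and $\sigma_{K+1}=-1$. The clock component of $u$ is
\[
u_t=\sum_{k=0}^K\Lambda_k(t)m_k,\qquad m_k=\operatorname{median}(\sigma_k,\sigma_{k+1},0).
\]

We have $\|u\|\le\sqrt{17}<5$. The clock component is $2$-Lipschitz in $t$ and $5$-Lipschitz in $z$. Only one $c_e$ moves at a time, so the remaining components are together $2$-Lipschitz in $t$ and $1$-Lipschitz in $z$. Hence $u$ is $6$-Lipschitz. It points into the domain, because $m_0\ge0$, $m_K\le0$ and $\|c_e\|\le1$. Thus $w\in\W(750K,900K)$.

\paragraph{Decrease along the clock.}
For $k<t<k+1$,
\[
\partial_tf=6-12(k+1)\chi(y_{k+1})+12k\,\chi(y_k)+\lambda_k-\lambda_{k+1}.
\]
If $\sigma_{k+1}>0$, then $\chi(y_{k+1})=1$ and $\partial_tf\le-1$. If $\sigma_{k+1}<0$, then $\chi(y_{k+1})=0$ and $\partial_tf\ge1$. Both $m_k$ and $m_{k+1}$ either vanish or have the sign of $\sigma_{k+1}$. Therefore
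\[
-u_t\,\partial_tf\ge\sum_j\Lambda_j|m_j| .
\]

\paragraph{Decrease along the vectors.}
Let a dot denote the derivative along the $z$-components of $u$. Whenever $\Lambda_k(t)>0$, each overlap $y$ that appears in $f_k$ satisfies $\dot y=1-y\ge0$. So the term with $\chi$ can only decrease $f$. Almost everywhere, then,
\[
-\ip{\nabla f}u\ge\sum_k\Lambda_k\,r_k,\qquad r_k:=|m_k|+\dot\lambda_k .
\]
All terms in $\dot\lambda_k$ are nonnegative. It remains to show that $f_k-f^*\le150K\,r_k$.

Let $k<K$, and let $a$ and $b$ be the larger and the smaller of $y_k$ and $y_{k+1}$.
\begin{itemize}
\item If $a\le1/5$ or $b\ge4/5$, then $|m_k|=1$.
\item If $1/5<a\le4/5$, then $\dot\lambda_k\ge(1-a)(2+b)\ge1/5$.
\item If $a>4/5$ and $b<4/5$, then $\dot\lambda_k\ge\varphi(a)(1-b)\ge3/25$.
\end{itemize}
So $r_k\ge1/10$, while $f_k-f^*\le15K$.

Let $k=K$. If $y_K\le1/5$, then $|m_K|=1$, and otherwise $\dot\lambda_K=3(1-y_K)$. So $r_K\ge(1-y_K)/2$. On the other hand,
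\[
f_K-f^*=12K\big(1-\chi(y_K)\big)+3\big(\tfrac45-\varphi(y_K)\big)\le33K(1-y_K).
\]
This proves the required inequality for every $k$. Averaging with the weights $\Lambda_k$ gives $\ip{\nabla f}w\ge f-f^*$. \qed

\subsection{Proof of Lemma~\ref{lem:chain}}

Outside the domain, the clock and the overlaps are evaluated at the projected point.

\paragraph{The oracle.}
For $1\le j\le K+1$, let $f^{[j]}$ be obtained from \eqref{eq:hard} by replacing $\varphi(y_i)$ and $\chi(y_i)$ with zero for all $i\ge j$. No key after $v_j$ appears in $f^{[j]}$, and $v_j$ appears only in the term $-\Lambda_{j-1}\varphi(y_{j-1})y_j$. Hence
\[
f^{[j]}(x)=\Phi_j(x)+\ip{v_j}{\Psi_j(x)},
\]
where $\Phi_j$ and $\Psi_j$ depend only on $v_1,\dots,v_{j-1}$. The function $\Phi_j$ is $O(K)$-Lipschitz and the map $\Psi_j$ is $O(1)$-Lipschitz. For $j=K+1$, we take $\Psi_j=0$ and use a fair coin below.

Let
\[
j(x)=1+\max\{i\ge0:y_i(x)>1/5\}.
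\]
For almost every $x$, we have $f=f^{[j(x)]}$ near $x$. At $x$, the oracle draws a coin $(i,b)$ for the key with index $j=j(x)$ and returns
\[
g=\nabla\Phi_j(x)+\Psi_j'(x)^{\top}(\Gamma be_i).
\]
Derivatives are set to zero where they do not exist. This sample is unbiased almost everywhere and has norm $O(K+\Gamma)$. The quantum oracle applies the quantum coin, adds $g$ to the output register, and keeps the coin register as junk.

\paragraph{Truncated oracles.}
Define $O^{(k)}$ in the same way, but restrict the maximum in $j(x)$ to $i\le k-1$. Given $v_1,\dots,v_{k-1}$, one call to $O^{(k)}$ can be implemented with one controlled coin for $v_k$. The oracle $O^{(k)}$ agrees with the true oracle at every $x$ outside
\[
\mathcal B_k=\{x:y_i(x)>1/5\text{ for some }i\ge k\}.
\]

\paragraph{The hybrid run.}
Split the queries into $K/2$ consecutive segments of $q$ queries each. In the hybrid run, answer the queries of segment $k$ with $O^{(k)}$. Up to the end of segment $k$, this run has used at most $q$ coins for $v_k$ and has had no access to later keys.

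Apply Lemma~\ref{lem:key} to each $v_i$ with $i\ge k$, conditioning on the other keys. It shows that measuring any query of segment $k$ gives a point of $\mathcal B_k$ with probability at most $Ke^{-c_1n}$, on average over the keys. The same bound holds for the output and the set $\mathcal B_{K/2}$.

For a quantum algorithm, replace the queries one at a time. Each replacement changes the final state by at most twice the norm of the part of the hybrid state that queries $\mathcal B_k$. So the expected distance between the true and hybrid final states is at most
\[
Kq\sqrt{Ke^{-c_1n}} .
\]
For a classical algorithm, couple the two runs until the first query in $\mathcal B_k$. They differ with probability at most $K^2qe^{-c_1n}$.

We have $K\le\Gamma$, $q\le\Gamma^2$ and $n\ge C_1\log\Gamma$. For large $C_1$, all these error terms are below $1/10$. Hence the true output lies outside $\mathcal B_{K/2}$ with probability at least $1/2$.

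At such a point, $f_k=6k$ for $k\ge K/2$, and $f_k\ge-6k-5\ge-3K$ for $k<K/2$. Therefore $f-f^*\ge3K$. Averaged over the keys, the expected error is at least $3K/2$, so it exceeds $K$ for some choice of keys. \qed

\end{document}
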